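# The Optimal Robustness of Polarized Matching Markets, and the Genus It Requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** The robustness of a matching market is the largest factor by which utilities may be misestimated without changing the man- and woman-optimal stable matchings at any preference profile. Durvasula studied this quantity for polarized markets, where utility is negative distance in a weighted graph. With $n$ agents per side, that work bounds the robustness by $O(n^2\log n)$, and a probabilistic variant by $O(\log g)$, where $g$ is the genus of the graph.

We determine both optima exactly for every $n\ge3$. The largest robustness of a market with polarized sides is the root $\rho_n=1+(\ln 3+o(1))/n$ of $\rho^{n-1}=\rho+2$, and the largest probabilistic robustness is $1+(\rho_n-1)/(2n^2)$. The least genus at which the robustness $\rho_n$ is attained is $n^{\Theta(n)}$. Smaller genus makes a market far more fragile: for an absolute constant $\lambda>0$ and large $n$, genus at most $2^{\lambda n}$ forces robustness at most $1+2^{-\lambda n^2}$. For genus at least $(n-1)^2/2$, a construction matches this last bound up to a factor of $O(\log n)$ in the exponent.

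## 1 Introduction

A clearinghouse that runs the deferred acceptance algorithm of Gale and Shapley [9] needs a ranking from every participant. Forming these rankings is costly, and in the worst case the cost cannot be avoided: finding a stable matching takes $\Omega(n^2)$ bits of communication [10, 20]. It therefore matters how accurately agents must know their own preferences.

Durvasula [6] posed this question for cardinal utilities that are known up to a multiplicative error. The *robustness* $\xi$ of a market is the error it tolerates. The *probabilistic robustness* $\xi^P$ is the analogue for errors bounded in expectation. When one side of the market is *polarized*, its utilities are negative distances in a *generating metric space* $\mathcal X$. Using low-distortion embeddings, [6] proves
$$\xi=O(\log|\mathcal X|),\qquad \xi=O(n^2\log n),\qquad \xi^P=O(\log g),\qquad \xi=O(n^2\log g),$$
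where $g$ is the genus of $\mathcal X$. It also proves $\xi\le 3$ when $\mathcal X$ lies in a Banach space. That proof uses only the triangle inequality, so a constant bound for all polarized markets is implicit in it. We know of no later improvement. Other work on robust stable matching [3, 14, 19] concerns a given instance and uses different error models.

This paper finds the best possible values of $\xi$ and $\xi^P$. Both tend to $1$, so the informative quantity is the tolerated relative error $\xi-1$. Most of our effort goes into showing how this error depends on the genus.

| Genus of $\mathcal X$ | Every market has $\xi-1$ at most | Some market has $\xi-1$ at least |
|---|---|---|
| unrestricted | $\rho_n-1\sim(\ln 3)/n$ | $\rho_n-1$, with $g\le n\cdot n!$ |
| $g\le n^{\lambda n}$ | $n^{-\lambda n}$ | as in the next row |
| $g\le 2^{\lambda n}$ | $2^{-\lambda n^2}$ | $2^{-O(n^2\log n)}$, with $g\le (n-1)^2/2$ |

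*Table 1. Our bounds on robustness. The first row holds for $n\ge3$ and the others for large $n$. The constant $\lambda>0$ is absolute, and $|\mathcal X|$ is not restricted.*

The genus bounds come from counting the preference profiles that a single graph can represent, and several tools are borrowed. The bounded VC dimension of planar distances goes back to Chepoi, Estellon and Vaxès [4]; see also Le and Wulff-Nilsen [13]. Joret and Rambaud [11] and Kluk et al. [12] count distance profiles in unweighted graphs of fixed genus by reduction to the plane. We need arbitrary edge lengths and a polynomial dependence on $g$, which we obtain in the universal cover. We also use portals on shortest paths, as in Thorup [21], and the pinning argument of Montanari [17] and Raghavendra and Tan [18].

Section 2 recalls the model, and Section 3 gives a formula for $\xi^P$. Section 4 finds the optimal polarized market. Section 5 proves the genus bounds, and Section 6 gives the construction of quadratic genus. Section 7 discusses what remains open. A counting lemma is proved in the appendix.

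## 2 Preliminaries

We use the model of [6]. Throughout, $n\ge3$ and $\log$ has base $2$.

### 2.1 One-Sided Markets

Let $\mathcal R^n$ be the set of profiles of strict rankings of $n$ alternatives by $n$ agents. We write $xR_ax'$ if agent $a$ prefers $x$ to $x'$. An *$n$-market profile* $U$ assigns to every $R\in\mathcal R^n$ nonpositive utilities $U[R](a,x)$ that induce $R$. We work with the *costs* $c_R(a,x):=-U[R](a,x)$.

**Definition 2.1 (Polarity).** $U$ is *polarized* if, for all $R,a,a',x,x'$,
$$c_R(a,x)-c_R(a,x')\le c_R(a',x)+c_R(a',x').\tag{1}$$

**Definition 2.2 (Generating Metric Space).** Let $\mathcal X$ be a finite connected graph with positive edge lengths and shortest-path metric $d$. It *generates* $U$ if for each $R$ there are maps $\alpha_R,\beta_R$ from $[n]$ to its vertices with $c_R(a,x)=d(\alpha_R(a),\beta_R(x))$. We call the images of these maps the *points of $R$*. The *genus* of $\mathcal X$ is the orientable genus of the graph.

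A market profile has a generating space exactly when it is polarized [6, Theorem 4.4]. Allowing zero lengths or several components changes nothing. We can contract the zero-length edges and join the components by bridges without raising the genus.

### 2.2 Two-Sided Markets

An *$n$-matching market* is a pair $(U_M,U_W)$ of market profiles, and $[U]$ denotes any market with $U$ on one side. Let $\Phi(R^M,R^W)$ be the pair consisting of the man-optimal and woman-optimal stable matchings.

A *$C$-perturbation* multiplies each cost by a factor $\delta(a,x)\in[1,C]$. In a *probabilistic $C$-perturbation* the factors are random, with $\delta(a,x)\ge1$ and $\mathrm E[\delta(a,x)]\le C$.

**Definition 2.3 (Robustness).** The *robustness* $\xi_{U_M,U_W}$ is the supremum of those $C$ for which $C$-perturbations of the two sides never change $\Phi$, at any pair of profiles. The *probabilistic robustness* $\xi^P_{U_M,U_W}$ is the supremum of those $C$ for which, under every joint distribution of profiles and probabilistic $C$-perturbations, $\Phi$ is unchanged with positive probability.

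Clearly $\xi^P\le\xi$. The treatment of ties among perturbed costs will not affect either supremum.

### 2.3 Preference Learning

In [6], the error factor after learning for time $t$ is $H(n)/D(t)$, where $D$ increases to infinity. The hardness $H$ is *admissible* for a sequence of markets if the time needed to bring the error down to $\xi$ has a finite limit. Admissibility implies $H(n)=O(\xi)$, and its probabilistic analogue implies $H(n)=O(\xi^P)$ [6, Proposition 2.10].

## 3 Warming Up: A Formula for Probabilistic Robustness

Both kinds of robustness depend only on how far each single cost can rise before it overtakes another. Define
$$\gamma_U(a,x):=\min\left\{\frac{c_R(a,x')}{c_R(a,x)}\ :\ R\in\mathcal R^n,\ xR_ax',\ c_R(a,x)>0\right\},\qquad w_U(a,x):=\frac1{\gamma_U(a,x)-1}.$$
The set is nonempty because $a$ may rank $x$ second. Thus $1<\gamma_U(a,x)<\infty$. We need one fact about stable matchings.

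**Lemma 3.1** ([6, Lemma 3.1]). *If $R\ne R'$, then $\Phi(R,R^W)\neq\Phi(R',R^W)$ for some $R^W$. The same holds with the sides exchanged.*

An *entry* $e$ consists of a side, an agent on that side and an alternative. Write $\gamma_e$, $w_e$ and $\delta_e$ for the corresponding quantities. The first formula below is Equation (2) of [6].

**Theorem 3.2.** *Every $n$-matching market satisfies*
$$\xi=1+\frac1{\max_e w_e},\qquad \xi^P=1+\frac1{\sum_e w_e}.$$

*Proof.* If $\delta_e<\gamma_e$ for every $e$, no ranking changes. Suppose instead that $\delta_e>\gamma_e$ for one entry and all other factors equal $1$. At a profile attaining $\gamma_e$, a comparison is reversed. Except for finitely many values of $\delta_e$ there are no ties, and Lemma 3.1 gives a profile for the other side at which $\Phi$ changes. This proves the first formula.

Let $S=\sum_ew_e$. Markov's inequality, applied to $\delta_e-1$, gives $\Pr[\delta_e\ge\gamma_e]\le(C-1)w_e$. So if $(C-1)S<1$, no ranking changes with positive probability.

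If $(C-1)S>1$, choose an entry $e$ with probability $w_e/S$. Set $\delta_e=1+(C-1)S/w_e>\gamma_e$ and set all other factors to $1$. Every factor then has mean $C$. Choose the two profiles as in the first paragraph. Except for finitely many $C$, this changes $\Phi$ with probability one. ∎

In particular $\xi^P-1\ge(\xi-1)/(2n^2)$, with equality when all $\gamma_e$ agree. Theorem 3.3 of [6] has $2n(n-1)$ in place of $2n^2$. Its proof bounds the mean of $\delta$ at an entry selected by the random profile. That step is unavailable when the profile and the perturbation are dependent, as the definition allows, and we do not use that theorem.

## 4 The Most Robust Polarized Market

The upper bound comes from two agents who share a first choice, each of whom ranks last the other's second choice. Polarity constrains such a pair, and convexity lets us average the constraints over all pairs.

Let $\rho_n$ be the unique root of $\rho^{n-1}=\rho+2$ in $(1,\infty)$. Then $\rho_n\le\rho_3=2$. The identity $(n-1)\ln\rho_n=\ln(2+\rho_n)$ gives $\rho_n=1+(\ln3)/n+O(n^{-2})$.

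**Theorem 4.1.** *If $U$ is a polarized $n$-market profile, then*
$$\xi_{[U]}\le\rho_n,\qquad \xi^P_{[U]}<1+\frac{\rho_n-1}{n^2}.$$
*If both sides are polarized, then $\xi^P\le1+(\rho_n-1)/(2n^2)$.*

*There is a market profile $U^*$, generated by a space with $n!+n$ points and genus at most $n\cdot n!$, such that $(U^*,U^*)$ attains the first and third bounds. Markets $[U^*]$ come arbitrarily close to the second.*

*Proof.* Let $\bar w$ be the average of the $n^2$ numbers $w_U(a,x)$. By Theorem 3.2, all three bounds follow from $\bar w\ge1/(\rho_n-1)$.

For $\mathbf w\in\mathbb R_{>0}^n$, put $\gamma_i=1+1/w_i$ and
$$Q(\mathbf w):=\frac{\gamma_1\cdots\gamma_{n-1}-1}{1+\gamma_1}
=\left(\frac12+\frac1{4w_1+2}\right)(\gamma_2\cdots\gamma_{n-1}-1)+\frac1{2w_1+1}.$$
The factor $\gamma_2\cdots\gamma_{n-1}-1$ is a sum of monomials in the $1/w_i$. Reciprocals of positive affine functions are log-convex, and sums and products preserve log-convexity. Hence $\log Q$ is convex.

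Take distinct agents $a,a'$. Let $a$ rank the alternatives in the order $x_1,\dots,x_n$, and let $a'$ use the same order with $x_2$ and $x_n$ exchanged. Complete this to a profile, and write $c_1<\dots<c_n$ and $c'_1<\dots<c'_n$ for the costs of the two agents. By (1),
$$c_n-c_1\le c_1'+c_2',\qquad c_n'-c_1'\le c_1+c_2.\tag{2}$$

Let $\mathbf w$ list the numbers $w_U(a,\cdot)$ in the order of $a$'s ranking, and define $\mathbf w'$ likewise for $a'$. Since $c_{i+1}\ge\gamma_ic_i$, we have $c_1\le c_n/(\gamma_1\cdots\gamma_{n-1})$ and $c_2\le c_n/(\gamma_2\cdots\gamma_{n-1})$. Therefore $(c_n-c_1)/(c_1+c_2)\ge Q(\mathbf w)$. The same holds for $a'$, so (2) gives
$$\log Q(\mathbf w)+\log Q(\mathbf w')\le0.$$

Now choose the two agents and the order uniformly at random. Both vectors have mean $(\bar w,\dots,\bar w)$, so Jensen's inequality gives $Q(\bar w,\dots,\bar w)\le1$. For $r=1+1/\bar w$, this says $r^{n-1}\le r+2$. Thus $r\le\rho_n$, as required.

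For sharpness, take the complete bipartite graph between the $n!$ rankings and the $n$ alternatives. Give the edge from a ranking to its $i$th alternative length $\rho_n^{i-1}$. Any other path from that ranking to that alternative contains a first edge followed by two distinct edges at another ranking. Its length is at least $1+1+\rho_n=\rho_n^{n-1}$. So every edge is a shortest path.

Placing each agent at its ranking defines $U^*$, and $\gamma_{U^*}\equiv\rho_n$. The genus is at most the number of edges. Theorem 3.2 now gives the two equalities. To approach the second bound, give the other side cost $B^i$ at rank $i$ and let $B\to\infty$. ∎

**Corollary 4.2.** *For a sequence of markets that each have a polarized side, every admissible or probabilistically admissible hardness function is bounded.*

The size of a generating space says little about robustness. The points of $R$ determine $R$, so every generating space has $|\mathcal X|^{2n}\ge(n!)^n$, that is, $|\mathcal X|\ge\sqrt{n!}$. The optimum is reached at about the square of this size. The genus behaves very differently.

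## 5 Upper Bounds on Robustness in Terms of Genus

**Theorem 5.1.** *There is a constant $\lambda>0$ such that the following holds for all sufficiently large $n$. Let $U$ be an $n$-market profile with a generating space of genus $g$.*

1. *If $g\le2^{\lambda n}$, then $\xi^P_{[U]}\le\xi_{[U]}\le1+2^{-\lambda n^2}$.*
2. *If $g\le n^{\lambda n}$, then $\xi^P_{[U]}\le\xi_{[U]}\le1+n^{-\lambda n}$.*

The proof has three steps. We first find many profiles whose points lie at a common place and scale. We then write the metric as the minimum of a planar part and a part that is described approximately by few representative vertices. Finally, we count the profiles that these two parts can produce.

Fix $U$ and its generating space $\mathcal X$. Embed $\mathcal X$ in the closed orientable surface $\Sigma$ of genus $g$. Since the genus is minimal, every face is a disc [16]. Put
$$\epsilon:=\min_{a,x}\gamma_U(a,x)-1.$$
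Then $\xi_{[U]}\le\xi_{U,U}=1+\epsilon$, and $\epsilon\le1$ by Theorem 4.1.

A set system *shatters* a set if its traces include all subsets of that set. The next lemma is the argument of [4], with additive weights.

**Lemma 5.2.** *Consider a planar graph, possibly infinite, with positive edge lengths and a shortest path between any two vertices. Fix vertices $y_1,\dots,y_m$ and reals $s_1,\dots,s_m$, and put $f_i(v)=d(v,y_i)-s_i$. The sets $\{i:f_i(v)\le r\}$, over all vertices $v$ and reals $r$, shatter no five indices. Hence there are at most $(m+1)^4$ such sets.*

*Proof.* Suppose five indices are shattered, and discard the others. Put $v$ in the cell $V_i$ if $i$ is the least index minimizing $f_i(v)$. Every singleton is a trace, so every cell is nonempty. Along a shortest path toward $y_i$, no difference $f_l-f_i$ decreases. Hence $V_i$ is connected and contains $y_i$.

For each pair $i,j$, some vertex $v$ has $f_i(v),f_j(v)<f_l(v)$ for all other $l$. Say $v\in V_i$. On a shortest path from $v$ to $y_j$, the inequalities $f_j<f_l$ persist, so the path stays in $V_i\cup V_j$. These two cells are therefore adjacent. The five cells form a $K_5$ minor, which is impossible. The count follows from the Sauer–Shelah lemma. ∎

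### 5.1 Finding a Common Scale

**Lemma 5.3.** *For large $n$, we have $g\ge1$. Moreover, after rescaling $\mathcal X$, there are a vertex $o$, an integer $14\le\Delta=O(gn^4/\epsilon^4)$ and a family $\mathcal F$ of at least $(n!)^n/(4g)$ profiles such that, for every $R\in\mathcal F$:*

- *all points of $R$ lie within distance $\Delta$ of $o$;*
- *any two costs of the same agent differ by at least $14$.*

*Proof.* Call $R$ *mixed* if two conditions hold. First, no alternative is unanimously preferred to another. Second, every subset of the alternatives $1,\dots,5$ is an initial segment of some agent's ranking of those five. A uniform profile fails to be mixed with probability at most $n^22^{-n}+32(9/10)^n$. So at least half of all profiles are mixed.

*Gaps within one profile.* Let $R$ be mixed, and let $L_R$ be the diameter of its set of points. Let $\sigma>0$ be the least distance between two alternatives, attained by $x,x'$. Each agent's costs for $x$ and $x'$ differ by at most $\sigma$, and by at least $\epsilon$ times the smaller of the two. Hence every agent is within $2\sigma/\epsilon$ of $x$. Every other alternative is preferred to $x$ by some agent, so it lies within $4\sigma/\epsilon$ of $x$. Thus $L_R\le8\sigma/\epsilon$.

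The larger of any two costs of one agent is at least $\sigma/2$. The two costs therefore differ by at least
$$\frac{\epsilon}{1+\epsilon}\cdot\frac\sigma2\ \ge\ \theta L_R,\qquad\text{where }\theta:=\epsilon^2/32.\tag{3}$$

*Leaders.* Let $Y_R$ be a union of shortest paths, one for each agent–alternative pair of $R$. It is connected and has total length at most $n^2L_R$. Process the mixed profiles in nondecreasing order of $L_R$, selecting *leaders* as follows. Let $Z$ be the union of the graphs $Y_{R'}$ of the leaders selected so far. Select $R$ if the cycles of $J:=Z\cup Y_R$ span a larger subspace of $H_1(\Sigma;\mathbb Z_2)$ than the cycles of $Z$. This homology group has dimension $2g$, so there are at most $2g$ leaders.

Suppose $R$ is not selected. We claim that contracting the edges of $Z$ makes $J$ planar. Group the faces of $\mathcal X$ into classes by merging faces across edges outside $J$. A null-homologous member of the cycle space of $J$ is the boundary of a set of faces, and this set must be a union of classes. Since $R$ was not selected, the cycle space of $J$ is spanned by that of $Z$ together with the class boundaries. Each edge lies in at most two class boundaries.

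The cycle space of $J/Z$ is obtained by deleting the edges of $Z$ from the members of the cycle space of $J$. So it has a spanning set that uses each edge at most twice. By Mac Lane's criterion [15], a graph with this property is planar.

*Assigning profiles to leaders.* Let $Z'$ be the union of the components of $Z$ that meet $Y_R$, and let $\ell$ be its total length. The graph $Y_R\cup Z'$ is a component of $J$ and realizes all the costs $c_R$. Contracting the edges of $Z'$ lowers each distance by at most $\ell$, because a simple path visits each contracted component at most once. If $\ell<\theta L_R$, then by (3) the contracted planar graph still induces $R$. Its balls then shatter five alternatives, contrary to Lemma 5.2.

Hence $\ell\ge\theta L_R>0$. In particular, a leader exists and $g\ge1$. Among the leaders whose graphs make up $Z'$, let $R'$ have the largest diameter. Then $\ell\le2gn^2L_{R'}$, so
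$$L_{R'}\le L_R\le2gn^2L_{R'}/\theta.$$
The connected graph $Y_R\cup Z'$ contains the points of both profiles, and its total length is at most $4gn^4L_{R'}/\theta$. Assign $R$ to $R'$, and assign each leader to itself.

Some leader $R'$ receives at least $(n!)^n/(4g)$ profiles. Let $\mathcal F$ consist of these, and let $o$ be a point of $R'$. Rescale so that $\theta L_{R'}=14$, and take $\Delta=\lceil56gn^4/\theta^2\rceil$. ∎

### 5.2 Splitting the Metric

For $K\ge2$, call a $0/1$ matrix *$K$-tame* if, for every $m\ge1$, its restriction to any $m$ columns has at most $(Km)^4$ distinct rows, and the same holds for its transpose.

**Lemma 5.4.** *Let $g\ge1$, let $o$ be a vertex, and let $\Delta\ge3$ be an integer. We can write $d=\min(P,F)$ so that:*

1. *$P$ is a restriction of the metric of a planar graph as in Lemma 5.2.*
2. *The matrix with rows $(u,r)\in\mathcal X\times\mathbb R$, columns $v\in\mathcal X$ and entries $\mathbf 1[F(u,v)\le r]$ is $O(g^3)$-tame.*
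3. *There is a map $u\mapsto\bar u$ from the ball of radius $\Delta$ about $o$ to itself, with $O((g\Delta)^8)$ values, such that $F(u,v)$ and $F(\bar u,\bar v)$ differ by at most $6$ whenever either is at most $2\Delta$.*

*Proof.* Choose shortest paths by breaking ties with a sufficiently small generic perturbation of the lengths. Any two chosen paths then meet in a subpath or not at all. Let $T_x$ be the tree of chosen paths from a vertex $x$.

The tree–cotree decomposition [7, 8] gives a set $E_x$ of $2g$ edges outside $T_x$ with the following property. If $C_x$ consists of $E_x$ and the at most $4g$ tree paths from their endpoints to $x$, then $\Sigma\setminus C_x$ is an open disc.

The universal cover of $\Sigma$ is the plane. In it, $\mathcal X$ lifts to a locally finite planar graph with metric $\tilde d$. The deck transformations act freely and preserve $\tilde d$. Call the lifts of the disc $\Sigma\setminus C_x$ the *$x$-tiles*.

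*Roots and corners.* From a vertex $w$ of the cover, follow the lift of the path in $T_x$ toward $x$. Its endpoint is the *$x$-root* of $w$, and it is a lift of $x$ nearest to $w$.

The boundary walk of an $x$-tile traverses lifts of edges of $E_x$ exactly $4g$ times, and the root can change only on these edges. So its boundary vertices have at most $4g$ roots, which we call the *corners* of the tile. The root of an interior vertex is also a corner, since the path to that root meets the boundary. The deck group permutes the tiles transitively and acts freely on vertices, so each lift of $x$ is a corner of at most $4g$ tiles.

Fix an $o$-tile $\Omega$, and for each vertex $v$ fix a lift $\tilde v\in\overline\Omega$. Define
$$P(u,v):=\tilde d(\tilde u,\tilde v),\qquad F(u,v):=\min\{\tilde d(\tilde u,y): y\text{ a lift of }v,\ y\ne\tilde v\}.$$
Then $d=\min(P,F)$ and part 1 holds. Inverting deck transformations shows that $F$ is symmetric.

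*Part 2.* Fix $x$. The graph $C_o\cup C_x$ consists of $O(g)$ chosen paths and $O(g)$ further edges. Insert the paths one at a time. Each contributes $O(g)$ new arcs, and each arc or further edge creates at most one new complementary region. So $\Sigma\setminus(C_o\cup C_x)$ has $O(g^2)$ regions. The lift of each region to $\Omega$ lies in a single $x$-tile. Hence $\overline\Omega$ is covered by $O(g^2)$ closed $x$-tiles.

Let $\Lambda(x)$ consist of the corners of these tiles and the corners of all tiles having $\tilde x$ as a corner, with $\tilde x$ itself removed. Then $|\Lambda(x)|=O(g^3)$. We claim that
$$F(u,x)=\min_{y\in\Lambda(x)}\tilde d(\tilde u,y)\quad\text{for every }u.\tag{4}$$

If the $x$-root of $\tilde u$ is not $\tilde x$, it belongs to $\Lambda(x)$ and attains $F(u,x)$. Otherwise, follow a shortest path from $\tilde u$ to a lift $y\neq\tilde x$ attaining $F(u,x)$. Let $w$ be the first vertex on it whose root $y'$ differs from $\tilde x$. Since $\tilde d(w,y')\le\tilde d(w,y)$, the lift $y'$ also attains $F(u,x)$. The edge entering $w$ lies in a closed $x$-tile, and both $\tilde x$ and $y'$ are corners of that tile. So $y'\in\Lambda(x)$, which proves (4).

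By (4), the entries of a row $(u,r)$ in columns $v_1,\dots,v_m$ are determined by which members of $\bigcup_j\Lambda(v_j)$ lie within $r$ of $\tilde u$. By symmetry of $F$, the entries of a column $v$ in rows $(u_1,r_1),\dots,(u_m,r_m)$ are determined by the tests $\tilde d(\tilde v,y)\le r_i$ for $y\in\Lambda(u_i)$. In both cases Lemma 5.2, applied to $O(g^3m)$ indices, gives the required bound.

*Part 3.* Every boundary vertex of $\Omega$ lies on a lift, starting at a corner, of one of the tree paths in $C_o$. There are at most $16g^2$ such lifts. The boundary vertices that project to within $4\Delta$ of $o$ lie on initial segments of length at most $4\Delta$. So we can choose a set $\Pi$ of at most $16g^2(4\Delta+1)$ *portals* such that each of these vertices is within distance $1$ of a portal.

The *type* of $u$ is the set of pairs $(p,t)\in\Pi\times\{0,\dots,4\Delta\}$ with $\tilde d(\tilde u,p)\le t$. By Lemma 5.2 there are $O((g\Delta)^8)$ types. Choose one vertex of each type that occurs in the ball, and let $\bar u$ be the chosen vertex with the type of $u$.

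Suppose $u,u'$ lie in the ball and have the same type, and that $F(u,v)\le3\Delta$. A path attaining $F(u,v)$ starts in $\overline\Omega$ and ends in the closure of another $o$-tile. It therefore contains a boundary vertex $w$ of $\Omega$, which projects to within $4\Delta$ of $o$. Let $p$ be a portal within distance $1$ of $w$. Then $\tilde d(\tilde u,p)\le4\Delta$, so
$$\tilde d(\tilde u',w)\le\lceil\tilde d(\tilde u,p)\rceil+1\le\tilde d(\tilde u,w)+3.$$
Hence $F(u',v)\le F(u,v)+3$. Applying this to each argument in turn proves part 3. ∎

### 5.3 Counting Profiles

A *submatrix* of $\Gamma$ will mean any matrix $(\Gamma(a_i,b_j))_{i,j\in[n]}$, with reordering and repetition allowed. Direct counting shows that a matrix containing most $n\times n$ patterns has $2^{\Omega(n)}$ rows or columns. Part 2 of the next lemma raises this to $2^{\Omega(n^2)}$ for tame matrices. Bounds like part 1 are well known [1, 2].

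**Lemma 5.5.**

1. *There are $2^{o(n^2)}$ binary matrices with $n$ columns and at most $n^{1.05}$ rows whose rows shatter no five columns.*
2. *There is a constant $\eta>0$ such that, for large $n$, a $2^{\eta n}$-tame matrix with at most $2^{\eta n^2}$ rows and at most $2^{\eta n^2}$ columns has at most $2^{n^2/2}$ distinct submatrices.*

The proof is in Appendix A.

*Proof of Theorem 5.1.* Apply Lemmas 5.3 and 5.4, and let $N$ be the number of representatives $\bar u$. Then
$$\log(2\Delta N)=O(\log(gn/\epsilon)).\tag{5}$$

Fix $R\in\mathcal F$, and identify agents and alternatives with their points. Let $S$ be a nonempty proper initial segment of the ranking of $a$, with largest cost $b$. Put $r=\lceil b\rceil+6$. Costs outside $S$ lie between $b+14$ and $2\Delta$, so $r\le2\Delta$. We claim that
$$S=\{x:P(a,x)\le r\}\ \cup\ \{x:F(\bar a,\bar x)\le r\}.\tag{6}$$
If $x\in S$, then $P(a,x)\le b$ or $F(a,x)\le b$, and the latter gives $F(\bar a,\bar x)\le r$. Conversely, a member of the right side has cost at most $r+6<b+14$, so it lies in $S$.

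For $2\le q\le n^{1/20}$, divide the ranks into $q$ consecutive blocks of sizes as equal as possible. The *coarsening* of a profile records the block in which each agent places each alternative. The balanced multinomial coefficient is at least $q^n/(n+1)^q$, and every coarsening comes from equally many profiles. We may assume $g\le n^n$. So the number of coarsenings of members of $\mathcal F$ is at least
$$\frac{q^{n^2}}{4g(n+1)^{qn}}=q^{n^2}2^{-o(n^2)}.\tag{7}$$

A coarsening is described by $n(q-1)$ sets of the form (6). By Lemma 5.2 and part 1 of Lemma 5.5, their $P$-parts can be chosen in $2^{o(n^2)}$ ways altogether. It remains to count the $F$-parts.

For part 1, take $q=2$, and suppose $g\le2^{\lambda n}$ and $\epsilon>2^{-\lambda n^2}$. Restrict the matrix of Lemma 5.4 to representatives and to integers $1\le r\le2\Delta$. The $F$-parts form a submatrix of this matrix. If $\lambda$ is small enough, (5) shows that part 2 of Lemma 5.5 applies. There are then at most $2^{n^2/2+o(n^2)}$ coarsenings, contradicting (7).

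For part 2, take $q=\lfloor n^{1/20}\rfloor$. The representatives of the $2n$ points can be chosen in at most $N^{2n}$ ways. Once they are fixed, each $F$-part has at most $n+1$ possibilities. Comparing with (7) gives $N^{2n}\ge q^{n^2}2^{-o(n^2)}$, so
$$\log N\ge(1/40-o(1))\,n\log n.$$
For small $\lambda$, this contradicts (5) if both $g$ and $1/\epsilon$ are at most $n^{\lambda n}$. ∎

Combining part 2 of Theorem 5.1 with Theorem 4.1 identifies the genus needed for optimal robustness.

**Corollary 5.6.** *The least genus of a space generating some $U$ with $\xi_{U,U}=\rho_n$ is $n^{\Theta(n)}$. The same holds if we ask only that $\xi_{U,U}\ge1+2^{-n}$.*

## 6 A Lower Bound on Robustness at Quadratic Genus

One might suspect that Theorem 5.1 holds only because no generating space has such small genus. We now show that quadratic genus suffices, with robustness close to the upper bound.

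Each agent and each alternative receives a planar sheet, with one seat for every profile. Each agent–alternative pair is joined by a band, with one lane for every profile. Strict convexity of Euclidean distance forces a shortest path to use the lane of the current profile.

**Theorem 6.1.** *For every $n\ge3$, some $n$-market profile $U$ has a generating space of genus at most $(n-1)^2/2$ and satisfies*
$$\xi_{U,U}\ge1+\frac1{189\,n^3(n!)^{2n}}.$$

*Proof.* Number the profiles $1,\dots,T$, where $T=(n!)^n$. Let $\mathrm{rk}_s(a,x)\in[n]$ be the rank that $a$ gives $x$ in profile $s$. Put
$$Y=3nT,\qquad \tau=\frac1{3nY},\qquad f(z)=\sqrt{z^2+Y^2}.$$

*The graph.* Each sheet is drawn in its own copy of the plane and has *seats* $(t,0)$ for $t\in[T]$. The sheet of agent $a$ has *ports* $(s+(a+x)T,\,Y)$ for $x\in[n]$ and $s\in[T]$. The sheet of alternative $x$ has ports $(s-(a+x)T,\,-Y)$ for $a\in[n]$ and $s\in[T]$.

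In each sheet, draw all segments from seats to ports, make their crossings vertices, and use Euclidean lengths. Within a sheet, the graph distance from a seat to a port equals their Euclidean distance. For every $a,x,s$, join the two corresponding ports by an edge, called a *lane*, of length
$$6Y-2f((a+x)T)+\tau\,\mathrm{rk}_s(a,x)>3Y.$$

*The genus.* Each sheet lies in a rectangle with its ports along one side, and the ports of a given pair $(a,x)$ are consecutive. So the $T$ lanes of that pair fit on one band without crossing. Every band joins a top side to a bottom side and preserves the left-to-right order. The resulting surface is therefore orientable. It is connected, has nonempty boundary, and has Euler characteristic $2n-n^2$. Its genus is thus at most $(n-1)^2/2$.

*The distances.* For profile $t$, place everyone at seat $t$ of their own sheet. A path from $a$ to $x$ uses an odd number of lanes. If it uses three or more, it is longer than $9Y$. If it uses only lane $s$ of the pair $(a,x)$, its least possible length is
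$$6Y+\tau\,\mathrm{rk}_s(a,x)+\big[f(z+k)+f(z-k)-2f(z)\big],$$
where $z=(a+x)T$ and $k=s-t$.

We have $|z\pm k|\le Y$, and $f''\ge1/(3Y)$ on $[-Y,Y]$. So the bracket vanishes for $s=t$ and is at least $1/(3Y)=\tau n$ otherwise. The distance is therefore exactly $6Y+\tau\,\mathrm{rk}_t(a,x)$.

These distances induce profile $t$, so they define a market profile $U$. Consecutive costs have ratio at least $1+\tau/(7Y)=1+1/(189n^3T^2)$, and Theorem 3.2 completes the proof. ∎

**Corollary 6.2.** *Let $n$ be large and let $(n-1)^2/2\le g\le2^{\lambda n}$. Among markets with a side generated by a space of genus at most $g$, the suprema of $\xi-1$ and of $\xi^P-1$ both lie between $2^{-O(n^2\log n)}$ and $2^{-\lambda n^2}$.*

*Proof.* Combine Theorems 5.1 and 6.1 with the inequality $\xi^P-1\ge(\xi-1)/(2n^2)$. ∎

## 7 Commentary and Open Problems

The number $\log(1/(\xi-1))$ measures the bits of relative precision to which agents must learn their utilities. In the best polarized market, it is $\log n+O(1)$. If the genus is at most $2^{\lambda n}$, it is $\Omega(n^2)$. Raising the permitted genus from $(n-1)^2/2$ to $2^{\lambda n}$ reduces the best achievable value by at most a factor of $O(\log n)$.

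Durvasula [6] conjectured that constant-degree expanders would give optimal lower bounds on robustness. By Theorem 4.1, no family of spaces meets the logarithmic upper bounds of that paper, and a weighted complete bipartite graph attains the true optimum.

Three questions remain. First, the exponents in Corollary 6.2 differ by a factor of $\log n$. Second, our bounds are much further apart for genus between $2^{\lambda n}$ and $n\cdot n!$, and we do not know how abruptly the robustness rises there. Third, the model demands a guarantee at every preference profile. It would be useful to know how much more error is tolerable when only the matching at a typical pair of profiles must be preserved.

## Appendix A: Proof of Lemma 5.5

We begin with Dudley's packing argument [5].

**Lemma A.1.** *Let $K\ge2$. Suppose a finite binary matrix has at most $(Km)^4$ distinct rows on any $m$ columns, for every $m\ge1$. Let $\nu$ be a distribution on the columns, and let $0<\delta\le1$. There is a set of at most $(24K/\delta)^8$ rows such that every row differs from one of them on a set of $\nu$-measure at most $\delta$.*

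*Proof.* Take a maximal set of rows that pairwise differ on measure greater than $\delta$. Let $S$ be its size; we may assume $S\ge3$. Sample $m=\lceil2\ln S/\delta\rceil$ columns from $\nu$. A given pair of these rows agrees on the sample with probability at most $S^{-2}$, so some sample separates all pairs. Using $\ln S\le8S^{1/8}$, we get
$$S\le(3K\ln S/\delta)^4\le(24K/\delta)^4S^{1/2}.\qquad∎$$

*Proof of Lemma 5.5, part 1.* By the Sauer–Shelah lemma, Lemma A.1 applies with $K=2$. Take $\nu$ uniform and $\delta=n^{-1/10}$. Listing the selected rows takes $O(n^{1.8})$ bits. Each row is then described by a selected row and at most $n^{0.9}$ corrections, using $O(n^{0.9}\log n)$ bits. The total is $O(n^{1.95}\log n)=o(n^2)$. ∎

For part 2, a *tuple* is a choice $(a_1,\dots,a_n,b_1,\dots,b_n)$ of rows and columns. Revealing a few columns of a random tuple weakens the dependence between its rows and its columns. This lets us apply Lemma A.1 and shrink each side of the matrix to the square root of its size bound.

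**Lemma A.2.** *Let $\Gamma$ be $K$-tame, with at most $2^h$ rows and at most $2^h$ columns, where $h\ge32\log(48K)$. Let $k$ be an integer with $1\le k\le h$, and fix a nonempty finite list of tuples. There are maps $\phi$ from rows to rows and $\psi$ from columns to columns, each with at most $2^{h/2}$ values, with the following property. For at least a $2^{-kh-1}$ fraction of the list, applying $\phi$ and $\psi$ changes at most $128n^2/k$ entries of the submatrix.*

*Proof.* Choose a uniform member $\omega$ of the list. Using independent uniform indices in $[n]$, choose one row $\mathbf a$ and $k$ columns $\mathbf b_1,\dots,\mathbf b_k$ of $\omega$. The entropy of $\mathbf a$ is at most $h$. By the chain rule for mutual information, there is a $t\le k$ with
$$I(\mathbf a;\mathbf b_t\mid Z)\le h/k,\qquad Z:=(\mathbf b_1,\dots,\mathbf b_{t-1}).$$

Put $\delta=2^{-h/32-1}$. For each value $z$ of $Z$, apply Lemma A.1 with the conditional law of $\mathbf b_t$. Let $\phi_z$ send each row to a selected row that approximates it. Then apply Lemma A.1 to the transpose, with the conditional law of $\phi_z(\mathbf a)$, to obtain $\psi_z$. Each map has at most $(48K)^82^{h/4}\le2^{h/2}$ values.

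Let $E$ be the event $\Gamma(\mathbf a,\mathbf b_t)\ne\Gamma(\phi_Z(\mathbf a),\psi_Z(\mathbf b_t))$. Let $\mathbb P$ be the law of $(Z,\mathbf a,\mathbf b_t)$. Let $\mathbb Q$ be the law obtained by drawing $Z$ and then drawing the other two variables independently from their conditional laws. By construction, $\mathbb Q(E)\le2\delta=2^{-h/32}$. Also $\mathrm{KL}(\mathbb P\|\mathbb Q)=I(\mathbf a;\mathbf b_t\mid Z)$. The data processing inequality, applied to the indicator of $E$, gives
$$\mathbb P(E)\cdot\frac h{32}\le \mathrm{KL}(\mathbb P\|\mathbb Q)+1\le\frac{2h}k.$$
Thus $\mathbb P(E)\le64/k$.

Given $(\omega,Z)$, the indices defining $\mathbf a$ and $\mathbf b_t$ are still independent and uniform. So $\mathbb P(E)$ is the expected fraction of entries of $\omega$ changed by $(\phi_Z,\psi_Z)$. By Markov's inequality, this fraction is at most $128/k$ with probability at least $1/2$. At least half of the list therefore has a suitable value of $z$. There are at most $2^{kh}$ values, so one of them serves a $2^{-kh-1}$ fraction of the list. ∎

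*Proof of Lemma 5.5, part 2.* Fix an integer $\kappa\ge512$ so large that the binary entropy of $256/\kappa$ is at most $1/4$. Put $\eta=1/(4(24\kappa+128))$.

Begin with a list containing one tuple for each distinct submatrix. For $s=0,1,\dots$, apply Lemma A.2 with
$$h_s=2^{-s}\eta n^2,\qquad k_s=\kappa(s+1)^2,$$
for as long as $h_s\ge64\eta n$. After each step, keep the members of the list for which the conclusion holds, replace them by their images, and restrict the matrix to the ranges of the two maps. Restriction preserves tameness. Since $s\le\log n$ and $K=2^{\eta n}$, the other hypotheses hold for large $n$.

As $\sum_{s\ge0}(s+1)^22^{-s}=12$, we have $\sum_s(k_sh_s+1)\le24\kappa\eta n^2$. So at least a $2^{-24\kappa\eta n^2}$ fraction of the original list survives. The submatrix of each survivor has changed in at most $\sum_s128n^2/k_s\le256n^2/\kappa$ entries.

The final matrix has at most $2^{64\eta n}$ rows and at most $2^{64\eta n}$ columns, and hence at most $2^{128\eta n^2}$ submatrices. Each of these lies within Hamming distance $256n^2/\kappa$ of at most $2^{n^2/4}$ binary matrices. The survivors had distinct submatrices at the start. The original list therefore has length at most
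$$2^{24\kappa\eta n^2}\cdot2^{128\eta n^2}\cdot2^{n^2/4}=2^{n^2/2}.\qquad∎$$
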